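\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\qed}{\hfill \IEEEQED}

\allowdisplaybreaks[2]

\begin{document}

\title{Smooth Min-Entropy of I.I.D.\ Quantum Sources in Trace Distance:
Exact Exponent and Failure of Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper studies the quantum smooth min-entropy and max-relative entropy when
the smoothing is over states that are close in trace distance. For
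finite-dimensional i.i.d.\ states, we determine the exact exponent of the
smoothing error at every rate except one threshold. It is given by the
$\alpha$-$z$ R\'enyi divergence with $z=\alpha-\frac12$. When the error is
superpolynomially but not exponentially small and the information variance $V$
is positive, the dispersion is $V+J/4$, where $J$ is a quantum Fisher
information. These results answer a question of Watanabe and Hayashi for every
finite-dimensional i.i.d.\ classical-quantum source. The smooth min-entropy
relative to Eve's marginal is monotone under hashing, for all block lengths and
smoothing parameters, if and only if Eve's conditional states commute with their
average. Otherwise, for security parameter $e^{-\kappa n}$ with small
$\kappa>0$, a secure key can exceed the smooth min-entropy by an amount linear in
the block length $n$. The proofs rest on a non-asymptotic bound, with a converse,
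in terms of a new information spectrum.
\end{abstract}

\section{Introduction}

Privacy amplification \cite{bennett} shortens a partially leaked string to a key
about which an eavesdropper, Eve, knows almost nothing. Its security is measured
by the trace distance, and its standard analysis uses the smooth min-entropy
\cite{renner}. When Eve's information is classical, the same distance can be used
for the smoothing. The smooth min-entropy is then monotone under functions of the
source, and so it is an upper bound on the key length. It can be evaluated by the
information spectrum or by the R\'enyi entropy. Watanabe and Hayashi \cite{wh}
compared the resulting non-asymptotic bounds and combined them into a hybrid
bound. They asked whether the monotonicity survives when Eve's information is
quantum \cite[Remark 1]{wh}, and they proposed a quantum extension of their
comparison.

Since then, quantum privacy amplification has been analyzed mainly by other
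means. With the purified distance, the monotonicity and the Gaussian approximation
hold \cite{th}, and Li, Yao and Hayashi \cite{lyh} found the exact exponent of the
smoothing error. For security in trace distance, Dupuis \cite{dupuis} derived an
exponential bound without smoothing, which is tight for random binning
\cite{cglq} and for strongly $4$-universal hashing \cite{rc}. The Gaussian
approximation of the key length is due to Shen, Gao and Cheng \cite{sgc} and to
Regula and Tomamichel \cite{rt}. The latter authors smooth over Hermitian
operators that need not be positive. The error of that smoothing has exactly
twice the exponent found in \cite{lyh} (see \cite{mo,rld}), and both exponents are
given by the sandwiched R\'enyi divergence.

For smoothing over \emph{states} in \emph{trace distance}, these results locate
the exponent only within a factor of two. To our knowledge its value has remained
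unknown for general noncommuting states. The quantity also has a meaning of its
own, as the error of distinguishability dilution \cite{ww}, whose exponent was
bounded in \cite{wilde}. Concerning the monotonicity, Renes \cite{renes} gave a
small quantum example in which a hypothesis testing form of the classical
converse fails by a fraction of a bit. This implicitly rules out the exact
inequality as a general statement. It does not tell which sources violate it, or
whether the violation matters at large block lengths.

Our first goal is the exact exponent. Let $\rho$ and $\sigma$ be
finite-dimensional states with $\supp\rho\subset\supp\sigma$, and let $r$ lie
strictly between their relative entropy and their max-relative entropy. We show
that the trace distance from $\rho^{\otimes n}$ to the set of states
$\tau\le e^{nr}\sigma^{\otimes n}$ decays with exponent
\begin{equation}
\label{eq:intro}
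\sup_{\alpha>1}\,(\alpha-1)\bigl(r-D_{\alpha,\alpha-1/2}(\rho\|\sigma)\bigr),
\end{equation}
where $D_{\alpha,z}$ is the $\alpha$-$z$ R\'enyi divergence \cite{ad}. The same
theorem covers the conditional min-entropy with an optimized reference state, and
the smoothing of the sandwiched R\'enyi divergence of any order above one. For
errors that are superpolynomially but not exponentially small, and for positive
information variance $V$, we find that $V$ is replaced by $V+J/4$. Here $J$ is
the quantum Fisher information of $\rho$ for the generator $\log\sigma$.

The reason for the new divergence is as follows. When a component of small
amplitude $\mu$ is removed from a vector, the removed probability is $\mu^2$.
Positivity, however, also forces us to remove the coherence between that component
and the rest, and this costs an amount of order $\mu$ in trace norm. We show that,
up to a factor of three, the smoothing is equivalent to a one-sided approximation
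problem with no positivity constraint. That problem splits along the eigenspaces
of $\rho$ and $\sigma$, and it leads to an information spectrum weighted by
amplitudes.

Our second goal is to settle the monotonicity for each finite-dimensional i.i.d.\
source. With Eve's marginal as the reference, and for functions that do not
enlarge the alphabet, it holds for all block lengths and smoothing parameters
exactly when Eve's conditional states commute with their average. For every other
source, it fails by an amount linear in $n$ when the smoothing parameter is
$e^{-\kappa n}$ with small $\kappa>0$. We also compute the exact exponents of the
leftover hash bounds obtained by smoothing the min-entropy or the collision
entropy over states. For the same noncommuting sources, at rates just below the
conditional entropy, both are strictly smaller than the exponent of \cite{dupuis}.

Section \ref{sec:prelim} fixes the notation and recalls the known bounds.
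Section \ref{sec:hybrid} gives the non-asymptotic bounds, and Section
\ref{sec:asymptotic} evaluates them for i.i.d.\ states. Section \ref{sec:pa}
treats privacy amplification, and Section \ref{sec:example} works out a binary
source. The lemmas are proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

All Hilbert spaces are finite-dimensional and logarithms are natural. Negative
powers and logarithms of positive semidefinite operators are taken on the support.
We write $\|\cdot\|_p$ for the Schatten norm, $Y_+$ for the positive part of a
Hermitian operator $Y$, and $d(\rho,\tau)=\frac12\|\rho-\tau\|_1$. A sub-normalized
state is an operator $\tau\ge0$ with $\Tr\tau\le1$.

\subsection{Problem Formulation}

A source is a state $\rho_{XE}=\sum_{x\in{\cal X}}\proj{x}\otimes\rho_x$, with
marginal $\rho_E=\sum_x\rho_x$. A function $f:{\cal X}\to{\cal S}$ produces
$\rho_{SE}=\sum_x\proj{f(x)}\otimes\rho_x$. The security of the key $S$ is
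\[
d(f|\rho_{XE})=d\bigl(\rho_{SE},\,|{\cal S}|^{-1}I_S\otimes\rho_E\bigr),
\]
and $\ell(\rho_{XE},\varepsilon)$ denotes the largest $\log|{\cal S}|$ for which
some $f$ has $d(f|\rho_{XE})\le\varepsilon$.

For a state $\rho$ and $\sigma\ge0$ with $\supp\rho\subset\supp\sigma$, let
\[
D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma),\qquad
V(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)^2-D(\rho\|\sigma)^2 .
\]
For a bipartite state, $H(A|E)=-D(\rho_{AE}\|I\otimes\rho_E)$ and
$V(A|E)=V(\rho_{AE}\|I\otimes\rho_E)$.

\subsection{Smooth Entropy Framework}

For an order $1<\beta\le\infty$, we put
\[
\gamma=\frac1{\beta-1},\qquad c=\frac{\beta-1}{2\beta}.
\]
The min-entropy corresponds to $\beta=\infty$, where $\gamma=0$ and $c=\frac12$.

\begin{definition}
For $\tau,\sigma\ge0$ with $\supp\tau\subset\supp\sigma$, the sandwiched R\'enyi
divergence is
\[
D_\beta(\tau\|\sigma)=\frac1c\log\|\sigma^{-c}\tau^{1/2}\|_{2\beta}.
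\]
It is $+\infty$ if the support condition fails. We do not divide by $\Tr\tau$.
The smoothing error of a state $\rho$ is
\[
\delta(r|\rho,\sigma)=\min\{d(\rho,\tau):\tau\mbox{ sub-normalized},\
D_\beta(\tau\|\sigma)\le r\}.
\]
\end{definition}

The smoothing error is non-increasing in $r$. The condition
$D_\infty(\tau\|\sigma)\le r$ means $\tau\le e^r\sigma$. We use the following
standard facts \cite{tomamichel}. The divergence $D_\beta(\tau\|\sigma)$ is
non-decreasing in $\tau$ and non-increasing in $\sigma$ for the operator order. It
does not increase under channels, and the set
$\{(\tau,\sigma):D_\beta(\tau\|\sigma)\le r\}$ is convex.

\begin{definition}
For states $\rho_{AE}$ and $\sigma_E$, let
\[
H_{\min}^\varepsilon(\rho_{AE}|\sigma_E)=\max\{-D_\infty(\tau\|I\otimes\sigma_E):
\tau\mbox{ a state},\ d(\rho_{AE},\tau)\le\varepsilon\}.
\]
We write $\bar H_{\min}^\varepsilon(\rho_{AE}|\sigma_E)$ when $\tau$ may be
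sub-normalized. The maxima of these quantities over $\sigma_E$ are
$H_{\min}^\varepsilon(A|E)$ and $\bar H_{\min}^\varepsilon(A|E)$.
\end{definition}

These are the quantum versions of the definitions in \cite{wh}. The last of the
four quantities is the largest.

\begin{remark}
\label{rem:normal}
For $\beta=\infty$, normalization costs at most a factor of two in the error.
Suppose that $0\le\tau\le\lambda\sigma$ and $\Tr\tau\le1\le\lambda\Tr\sigma$. Some
convex combination $\tau'$ of $\tau$ and $\lambda\sigma$ is a state. It satisfies
$\tau\le\tau'\le\lambda\sigma$, and hence
$d(\rho,\tau')=\Tr(\rho-\tau')_+\le\Tr(\rho-\tau)_+\le2d(\rho,\tau)$.
\end{remark}

\subsection{Known Bounds}

Let $F$ be a uniformly random function from ${\cal X}$ to ${\cal S}$. The leftover
hash lemma \cite{renner} and the triangle inequality give
\begin{equation}
\label{eq:lhl}
\mathbb{E}_F[d(F|\rho_{XE})]\le\inf_{\tau,\sigma_E}\Bigl[2d(\rho_{XE},\tau)
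+\tfrac12\sqrt{|{\cal S}|\,e^{D_\beta(\tau\|I\otimes\sigma_E)}}\Bigr]
\end{equation}
for $\beta\in\{2,\infty\}$, where $\tau$ is sub-normalized and $\sigma_E$ is a
state. Measuring $X$ increases neither term, so it does not matter whether $\tau$
is required to be classical on $X$. The case $\beta=\infty$ is the min-entropy
bound. The case $\beta=2$ underlies the classical hybrid bound of \cite{wh} and
the quantum analysis of \cite{hayashi14}.

The exponential bound of Dupuis \cite{dupuis} (see also \cite{rt}) states that
\begin{equation}
\label{eq:dupuis}
\mathbb{E}_F[d(F|\rho_{XE})]\le\exp\Bigl\{\frac{\theta}{1+\theta}\bigl(\log|{\cal S}|
+D_{1+\theta}(\rho_{XE}\|I\otimes\sigma_E)\bigr)\Bigr\}
\end{equation}
for $0<\theta\le1$ and any state $\sigma_E$. As $\theta\downarrow0$, we have
\cite{lt,ht}
\begin{equation}
\label{eq:sandwiched-expansion}
D_{1+\theta}(\rho\|\sigma)=D(\rho\|\sigma)+\tfrac{\theta}{2}V(\rho\|\sigma)+O(\theta^2).
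\end{equation}
For fixed $0<\varepsilon<1$ and $V(X|E)>0$, the Gaussian approximation
\cite{sgc,rt} is
\begin{equation}
\label{eq:gauss}
\ell(\rho_{XE}^{\otimes n},\varepsilon)=nH(X|E)+\sqrt{nV(X|E)}\,\Phi^{-1}(\varepsilon)+o(\sqrt n),
\end{equation}
where $\Phi$ is the standard normal distribution function.

\section{Hybrid Bound and Its Converse}
\label{sec:hybrid}

In this section we fix $1<\beta\le\infty$, a state $\rho$, and $\sigma\ge0$ with
$\supp\rho\subset\supp\sigma$. By restricting the space to $\supp\sigma$, we
assume $\sigma>0$.

\subsection{Removing the Positivity Constraint}

The next lemma replaces the approximation of $\rho$ by a positive operator with an
approximation by a product $B\rho^{1/2}$. Its proof uses an auxiliary operator in
the manner of Datta and Renner \cite{dr}. What matters here is that the error
changes only by a constant factor, with no square root.

\begin{lemma}
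\label{lem:linear}
\begin{enumerate}
\item[(a)] For every $\tau\ge0$, there is an operator $B$ such that
$BB^\dagger\le\tau$ and $\|\rho-B\rho^{1/2}\|_1\le3d(\rho,\tau)$.
\item[(b)] For every operator $B$, there is a sub-normalized state $\tau$ such
that $\tau\le BB^\dagger$ and $d(\rho,\tau)\le3\|\rho-B\rho^{1/2}\|_1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:linear}.
\end{IEEEproof}

Since $D_\beta(BB^\dagger\|\sigma)=c^{-1}\log\|\sigma^{-c}B\|_{2\beta}$, the lemma
has the following consequence.

\begin{corollary}
\label{cor:linear}
Let $K(r)=\min\{\|\rho-B\rho^{1/2}\|_1:\|\sigma^{-c}B\|_{2\beta}\le e^{cr}\}$. Then
\[
\tfrac13K(r)\le\delta(r|\rho,\sigma)\le3K(r).
\]
\end{corollary}

\subsection{Information Spectrum Weighted by Amplitudes}

Let $\rho=\sum_jp_jP_j$ and $\sigma=\sum_as_aQ_a$ be the spectral decompositions
over the distinct positive eigenvalues. We call a pair $(a,j)$ a block, and we let
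$v$ be the number of blocks. For each block, take a singular value decomposition
\[
Q_aP_j=\sum_{i\in{\cal I}_{aj}}\mu_i\ket{u_i}\bra{e_i},\qquad0<\mu_i\le1,
\]
with disjoint index sets ${\cal I}_{aj}$. Within a block, the $u_i$ are orthonormal
vectors in the range of $Q_a$, and the $e_i$ are orthonormal vectors in the range
of $P_j$.

\begin{definition}
For $i\in{\cal I}_{aj}$, define the weight and the information density by
\[
w_i=p_j\mu_i,\qquad\imath_i=\log\frac{p_j}{s_a}+(2+\gamma)\log\mu_i .
\]
With sums over the indices of all blocks, let
\[
T(t)=\sum_{i:\,\imath_i>t}w_i,\qquad\Lambda(\theta)=\log\sum_iw_ie^{\theta\imath_i}.
\]
\end{definition}

For commuting operators every $\mu_i$ is one, and $T$ is the tail of the usual
information spectrum. The Nussbaum--Szko{\l}a construction \cite{ns} uses the same
blocks, but with the weights $p_j\mu_i^2$ and the densities $\log(p_j/s_a)$.

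Let $\Theta=[0,\beta-1)$. Part (a) below combines a tail threshold with a R\'enyi
type quantity, following the idea of the hybrid bound of \cite{wh}.

\begin{theorem}
\label{thm:oneshot}
Let $t$ be a real number.
\begin{enumerate}
\item[(a)] If $\theta\in\Theta$ and
$r\ge(1-\gamma\theta)t+\gamma\Lambda(\theta)+c^{-1}\log v$, then
$\delta(r|\rho,\sigma)\le3T(t)$.
\item[(b)] If $T(t)>0$ and $r\le t+\gamma\log(T(t)/v)-c^{-1}\log2$, then
$\delta(r|\rho,\sigma)\ge T(t)/(6v)$.
\end{enumerate}
In particular, for $\beta=\infty$ and every $r$,
\[
\frac{T(r+\log4)}{6v}\le\delta(r|\rho,\sigma)\le3T(r-2\log v).
\]
\end{theorem}

\begin{IEEEproof}
(a) We truncate $\rho^{1/2}=\sum_{a,j}\sqrt{p_j}\,Q_aP_j$ to
\[
B=\sum_{a,j}B_{aj},\qquad
B_{aj}=\sum_{i\in{\cal I}_{aj}:\,\imath_i\le t}\sqrt{p_j}\,\mu_i\ket{u_i}\bra{e_i}.
\]
Then $\rho-B\rho^{1/2}=\sum_{i:\imath_i>t}w_i\ket{u_i}\bra{e_i}$, whose trace norm
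is at most $T(t)$. The nonzero singular values of $\sigma^{-c}B_{aj}$ are the
numbers $s_a^{-c}\sqrt{p_j}\,\mu_i$ with $\imath_i\le t$. For $\beta<\infty$, their
powers of order $2\beta$ are $w_ie^{(\beta-1)\imath_i}$, and so
\[
\|\sigma^{-c}B_{aj}\|_{2\beta}
\le\Bigl(e^{(\beta-1-\theta)t}\sum_iw_ie^{\theta\imath_i}\Bigr)^{1/(2\beta)}
=e^{c[(1-\gamma\theta)t+\gamma\Lambda(\theta)]}.
\]
For $\beta=\infty$, the singular values are $e^{\imath_i/2}\le e^{t/2}$, and the
same final bound holds. Summing over the $v$ blocks gives
$\|\sigma^{-c}B\|_{2\beta}\le e^{cr}$. Corollary \ref{cor:linear} now gives (a).

(b) Choose a block $(a,j)$ whose contribution $T_0$ to $T(t)$ is at least
$T(t)/v$. Let
\[
\Gamma=\sum_{i\in{\cal I}_{aj}:\,\imath_i>t}\ket{u_i}\bra{e_i}.
\]
This is a partial isometry with $\Gamma=Q_a\Gamma P_j$ and
$\Tr\Gamma^\dagger\rho=T_0$. Let $N$ be its rank, and define $\mu_*>0$ by
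$\log(p_j/s_a)+(2+\gamma)\log\mu_*=t$. Each index in $\Gamma$ has $\mu_i>\mu_*$,
and therefore $N\le T_0/(p_j\mu_*)$.

Suppose that $\|\sigma^{-c}B\|_{2\beta}\le e^{cr}$. H\"older's inequality gives
\begin{align*}
|\Tr\Gamma^\dagger B\rho^{1/2}|
&=s_a^c\sqrt{p_j}\,|\Tr\Gamma^\dagger\sigma^{-c}B|\\
&\le s_a^c\sqrt{p_j}\,\Bigl(\frac{T_0}{p_j\mu_*}\Bigr)^{1-\frac1{2\beta}}e^{cr}\\
&=T_0\,e^{c(r-t-\gamma\log T_0)}\ \le\ \frac{T_0}2 .
\end{align*}
In the last line we used $1-\frac1{2\beta}=\frac12+c=c(2+\gamma)$ and
$\frac1{2\beta}=c\gamma$, and then the assumption on $r$. Hence
\[
\|\rho-B\rho^{1/2}\|_1\ge|\Tr\Gamma^\dagger(\rho-B\rho^{1/2})|\ge\frac{T(t)}{2v},
\]
and Corollary \ref{cor:linear} gives (b).
\end{IEEEproof}

Choose $t$ so that equality holds in the assumption of (a), and use
$T(t)\le e^{\Lambda(\theta)-\theta t}$. For every $r$ and $\theta\in\Theta$, this
gives
\begin{equation}
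\label{eq:chernoff}
\delta(r|\rho,\sigma)\le3\exp\Bigl\{\frac{\Lambda(\theta)-\theta r+\theta c^{-1}\log v}{1-\gamma\theta}\Bigr\}.
\end{equation}

\subsection{Relation to the R\'enyi Divergence}

The spectrum of a tensor product is not the product of the spectra. Nevertheless,
$\Lambda$ is close to an additive quantity.

\begin{definition}
For $\alpha>1$ and $z>0$, the $\alpha$-$z$ R\'enyi divergence \cite{ad} is
\[
D_{\alpha,z}(\rho\|\sigma)=\frac1{\alpha-1}\log\Tr
\bigl(\rho^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}\bigr)^z .
\]
For $\theta\in\Theta$, let
\[
z(\theta)=\frac{1+(2+\gamma)\theta}{2},\qquad
\phi(\theta|\rho,\sigma)=\theta D_{1+\theta,z(\theta)}(\rho\|\sigma),
\]
with $\phi(0|\rho,\sigma)=0$.
\end{definition}

For finite $\beta$, the point $(\alpha,z)=(1+\theta,z(\theta))$ moves along the
segment from $(1,\frac12)$ to $(\beta,\beta)$. For $\beta=\infty$, it moves along
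the half-line $z=\alpha-\frac12$.

\begin{lemma}
\label{lem:mgf}
For $\theta\in\Theta$, we have
$|\Lambda(\theta)-\phi(\theta|\rho,\sigma)|\le2z(\theta)\log v$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:mgf}.
\end{IEEEproof}

\begin{definition}
Let $\{\ket{k}\}$ be an eigenbasis of $\rho$, including its kernel, with
eigenvalues $\lambda_k$. Define
\begin{align*}
J(\rho\|\sigma)&=2\sum_{k,l:\,\lambda_k+\lambda_l>0}
\frac{(\lambda_k-\lambda_l)^2}{\lambda_k+\lambda_l}\,|\bra{k}\log\sigma\ket{l}|^2,\\
W(\rho\|\sigma)&=V(\rho\|\sigma)+\tfrac14J(\rho\|\sigma).
\end{align*}
\end{definition}

The quantity $J$ is the symmetric logarithmic derivative Fisher information of the
family $\sigma^{\mathrm{i}u}\rho\,\sigma^{-\mathrm{i}u}$, $u\in\mathbb{R}$.

\begin{lemma}
\label{lem:taylor}
The function $\phi(\theta|\rho,\sigma)$ is smooth jointly in $\theta\in\Theta$ and
$\sigma>0$. Its first two derivatives in $\theta$ at $\theta=0$ are
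$D(\rho\|\sigma)$ and $W(\rho\|\sigma)$. Moreover $V\le W\le2V$, and $W=V$ if and
only if $\rho$ and $\sigma$ commute.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:taylor}.
\end{IEEEproof}

\section{Asymptotic Analysis}
\label{sec:asymptotic}

We keep $1<\beta\le\infty$ fixed, and we treat two settings together.

\emph{Fixed reference.} For $\rho$ and $\sigma$ as in Section \ref{sec:hybrid}, let
\[
\delta_n(r)=\delta(r|\rho^{\otimes n},\sigma^{\otimes n}),\qquad
\phi(\theta)=\phi(\theta|\rho,\sigma),\qquad r_*=D_\beta(\rho\|\sigma).
\]
The letters $D,V,W$ refer to the pair $(\rho,\sigma)$.

\emph{Optimized reference.} For a bipartite state $\rho=\rho_{AE}$, let
\begin{gather*}
\delta_n(r)=\inf_{\sigma_{E^n}}\delta(r|\rho^{\otimes n},I\otimes\sigma_{E^n}),\\
\phi(\theta)=\inf_{\sigma_E>0}\phi(\theta|\rho,I\otimes\sigma_E),\qquad
r_*=\inf_{\sigma_E>0}D_\beta(\rho\|I\otimes\sigma_E).
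\end{gather*}
The infima are over states, and $\sigma_{E^n}$ need not be a product. The letters
$D,V,W$ refer to $(\rho_{AE},I\otimes\rho_E)$, so that $D=-H(A|E)$. We assume
$\rho_E>0$. This loses no generality, because we may apply to $\tau$ and
$\sigma_{E^n}$ a channel on $E^n$ that maps into $\supp\rho_E^{\otimes n}$ and fixes
the operators supported there.

\begin{lemma}
\label{lem:iid}
In both settings, there are operators $\sigma_n>0$ and a constant $C$ with the
following properties, where $v_n,T_n,\Lambda_n$ belong to the pair
$(\rho^{\otimes n},\sigma_n)$.
\begin{enumerate}
\item[(a)] We have $v_n\le(n+1)^C$ and, for every $r$,
\[
\delta\bigl(r+C\log(n+1)\,\big|\,\rho^{\otimes n},\sigma_n\bigr)\le\delta_n(r)
\le\delta(r|\rho^{\otimes n},\sigma_n).
\]
\item[(b)] We have $\Lambda_n(\theta)=n\phi(\theta)+O(\log n)$, uniformly on compact
subsets of $\Theta$.
\item[(c)] The function $\phi$ is convex and continuously differentiable on
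$\Theta$. It satisfies $\phi(\theta)=\theta D+\frac12\theta^2W+o(\theta^2)$ as
$\theta\downarrow0$. The ratio $\phi(\theta)/\theta$ is non-decreasing and tends to
$r_*$ as $\theta\uparrow\beta-1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:iid}.
\end{IEEEproof}

We also need the usual change of measure behind the G\"artner--Ellis theorem
\cite{dz}, in a form that allows unnormalized measures.

\begin{lemma}
\label{lem:tilt}
Let $\nu_n$ be finite measures on $\mathbb{R}$ and let $b_n\to\infty$. Suppose that
$b_n^{-1}\log\int e^{b_nuy}d\nu_n(y)$ converges to a finite limit $g(u)$ for all $u$
near $u_0>0$, and that $g$ is differentiable at $u_0$. Then, for every $t<g'(u_0)$,
\[
\liminf_{n\to\infty}b_n^{-1}\log\nu_n((t,\infty))\ge g(u_0)-u_0g'(u_0).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:tilt}.
\end{IEEEproof}

\subsection{Exact Exponent}

\begin{theorem}
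\label{thm:exponent}
In both settings, for every $1<\beta\le\infty$ and every $r\ne r_*$,
\[
\lim_{n\to\infty}-\frac1n\log\delta_n(nr)=\mathsf{E}(r):=
\sup_{0\le\theta<\beta-1}\frac{\theta r-\phi(\theta)}{1-\gamma\theta}.
\]
The value is finite for $r<r_*$ and infinite for $r>r_*$.
\end{theorem}

\begin{IEEEproof}
Let $h(\theta)=(\theta r-\phi(\theta))/(1-\gamma\theta)$. By
Eq.~(\ref{eq:chernoff}) and Lemma \ref{lem:iid}, for every real $r$,
\begin{equation}
\label{eq:direct}
\liminf_{n\to\infty}-\frac1n\log\delta_n(nr)\ge\mathsf{E}(r).
\end{equation}
If $r>r_*$, then $h(\theta)\to\infty$ as $\theta\uparrow\beta-1$, and the claim
follows.

Let $r<r_*$, and put $G(\theta)=\theta\phi'(\theta)-\phi(\theta)$. Differentiation
gives
\begin{equation}
\label{eq:hprime}
(1-\gamma\theta)^2h'(\theta)=r-\phi'(\theta)+\gamma G(\theta).
\end{equation}
Consider any $\theta>0$ with $h'(\theta)<0$. By Eq.~(\ref{eq:hprime}), there is
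$t<\phi'(\theta)$ with $r<t-\gamma G(\theta)$. We apply Lemma \ref{lem:tilt} with
$b_n=n$ to the measure that puts mass $w_i$ at $\imath_i/n$. It gives
$T_n(nt)\ge e^{-nG(\theta)-o(n)}$. Thus, for large $n$,
\[
nr+C\log(n+1)\le nt+\gamma\log\frac{T_n(nt)}{v_n}-\frac{\log2}{c}.
\]
Theorem \ref{thm:oneshot}(b) and Lemma \ref{lem:iid}(a) yield
$\delta_n(nr)\ge T_n(nt)/(6v_n)$, and hence
\begin{equation}
\label{eq:converse}
\limsup_{n\to\infty}-\frac1n\log\delta_n(nr)\le G(\theta).
\end{equation}

Since $r<r_*$, we have $h(\theta)\to-\infty$ as $\theta\uparrow\beta-1$. So $h$ has
a largest maximizer $\theta_0\in\Theta$. By the mean value theorem, there are
points $\theta>\theta_0$ arbitrarily close to $\theta_0$ with $h'(\theta)<0$. As $G$
is continuous, Eq.~(\ref{eq:converse}) holds with $G(\theta_0)$ on the right. If
$\theta_0=0$, then $G(\theta_0)=0=h(\theta_0)$. If $\theta_0>0$, then
$h'(\theta_0)=0$, so $r=\phi'(\theta_0)-\gamma G(\theta_0)$, and substitution gives
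$h(\theta_0)=G(\theta_0)$ again. In either case $G(\theta_0)=\mathsf{E}(r)$.
\end{IEEEproof}

For $\beta=\infty$ and $r\ge D$, Remark \ref{rem:normal} applies, because
$D\ge-\log\Tr\sigma$ in the first setting and $D\ge-\log\dim A$ in the second. The
exponent is then the same for normalized smoothing. This proves the formula in
Eq.~(\ref{eq:intro}).

If $V>0$, then Lemma \ref{lem:iid}(c) shows that $r_*>D$ and that
\begin{equation}
\label{eq:quadratic}
\mathsf{E}(D+x)=(1+o(1))\frac{x^2}{2W}\qquad(x\downarrow0).
\end{equation}
Indeed, $\phi(\theta)/\theta-D$ is non-decreasing and asymptotic to $\theta W/2$.
Only $\theta=O(x)$ can therefore give a positive value in the supremum, and on that
range the quadratic expansion of $\phi$ applies. For comparison, the denominator
in Eq.~(\ref{eq:quadratic}) is $2V$ for Hermitian smoothing and $4V$ for the
purified distance, in the case of a fixed reference and $\beta=\infty$.

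\subsection{Moderate Deviations}

We call a positive sequence $a_n$ \emph{moderate} if $a_n/\log n\to\infty$ and
$a_n/n\to0$.

\begin{theorem}
\label{thm:moderate}
In both settings, suppose that $V>0$ and that $a_n$ is moderate. For every
$1<\beta\le\infty$ and $x>0$,
\[
\lim_{n\to\infty}-\frac1{a_n}\log\delta_n\bigl(nD+x\sqrt{na_n}\bigr)=\frac{x^2}{2W}.
\]
In particular, for a bipartite state with $V(A|E)>0$ and $\varepsilon_n=e^{-a_n}$,
\begin{equation}
\label{eq:moderate}
\bar H_{\min}^{\varepsilon_n}(A^n|E^n)=nH(A|E)-(1+o(1))\sqrt{2nW\log(1/\varepsilon_n)}.
\end{equation}
The same expansion holds with normalized smoothing, with the reference fixed to
$\rho_E^{\otimes n}$, or with both.
\end{theorem}

\begin{IEEEproof}
In Eq.~(\ref{eq:chernoff}), take $\theta=(x/W)\sqrt{a_n/n}$. By Lemma
\ref{lem:iid}, the expression in braces is $-a_nx^2/(2W)+o(a_n)$. This bounds the
error from above.

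For the other direction, put mass $w_i$ at $(\imath_i-nD)/\sqrt{na_n}$. By Lemma
\ref{lem:iid}, these measures satisfy the assumption of Lemma \ref{lem:tilt} with
$b_n=a_n$ and $g(u)=Wu^2/2$. Take $x<x'<Wu$, and let $t_n=nD+x'\sqrt{na_n}$. Then
\[
T_n(t_n)\ge e^{-a_nWu^2/2-o(a_n)}.
\]
Both $a_n$ and $\log n$ are $o(\sqrt{na_n})$. Hence, for large $n$, the assumption
of Theorem \ref{thm:oneshot}(b) holds with $t=t_n$ and
$r=nD+x\sqrt{na_n}+C\log(n+1)$. We obtain
$\delta_n(nD+x\sqrt{na_n})\ge T_n(t_n)/(6v_n)$. Letting $u\downarrow x/W$ proves the
limit.

For large $n$, the error is thus above $\varepsilon_n$ if $x<\sqrt{2W}$, and below
$\varepsilon_n/2$ if $x>\sqrt{2W}$. With $\beta=\infty$ and Remark
\ref{rem:normal}, this proves the four expansions.
\end{IEEEproof}

\section{Consequences for Privacy Amplification}
\label{sec:pa}

In this section $H=H(X|E)$, and $V,W$ refer to $(\rho_{XE},I\otimes\rho_E)$. We call
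the source \emph{commuting} if every $\rho_x$ commutes with $\rho_E$. The $\rho_x$
need not commute with each other. By Lemma \ref{lem:taylor}, every other source has
$W>V>0$.

\subsection{Monotonicity}

The quantum form of \cite[Lemma 2]{wh}, with the reference used in the converse
there, is
\begin{equation}
\label{eq:mono}
H_{\min}^\varepsilon(\rho_{SE^n}|\rho_E^{\otimes n})\le
H_{\min}^\varepsilon(\rho_{XE}^{\otimes n}|\rho_E^{\otimes n}),\qquad S=f(X^n).
\end{equation}
We require $|{\cal S}|\le|{\cal X}|^n$, since a larger alphabet can raise the left
side merely by offering unused symbols to the smoothing.

\begin{theorem}
\label{thm:mono}
\begin{enumerate}
\item[(a)] For a commuting source, Eq.~(\ref{eq:mono}) holds for all $n$, all
$\varepsilon\ge0$, and all $f:{\cal X}^n\to{\cal S}$ with
$|{\cal S}|\le|{\cal X}|^n$.
\item[(b)] For any other source and any $0<\eta<\sqrt W-\sqrt V$, there is
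$\kappa_0>0$ with the following property. Let $\varepsilon_n=e^{-a_n}$, where either
$a_n=\kappa n$ with $0<\kappa\le\kappa_0$, or $a_n$ is moderate. For all large $n$,
there is $f_n:{\cal X}^n\to{\cal S}_n$ with $|{\cal S}_n|\le|{\cal X}|^n$ and
$d(f_n|\rho_{XE}^{\otimes n})\le\varepsilon_n$ such that
\begin{align*}
H_{\min}^{\varepsilon_n}(\rho_{S_nE^n}|\rho_E^{\otimes n})
&=\log|{\cal S}_n|\\
&\ge\bar H_{\min}^{\varepsilon_n}(X^n|E^n)+(\sqrt W-\sqrt V-\eta)\sqrt{2na_n}.
\end{align*}
\end{enumerate}
\end{theorem}

The violation in (b) is linear in $n$ when $a_n=\kappa n$. It persists even if the
right side of Eq.~(\ref{eq:mono}) is enlarged by sub-normalized smoothing and by an
arbitrary reference state.

\begin{IEEEproof}
(a) Tensor powers of a commuting source are commuting, so we may take $n=1$. Let
the left side of Eq.~(\ref{eq:mono}) be $-\log\lambda$. There is a state
$\tau\le\lambda I_S\otimes\rho_E$ with $d(\rho_{SE},\tau)\le\varepsilon$. Hence
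$\lambda|{\cal X}|\ge\lambda|{\cal S}|\ge1$ and
$\Tr(\rho_{SE}-\lambda I_S\otimes\rho_E)_+\le\varepsilon$.

For operators $M_x\ge0$ and a number $m\ge0$, Rotfel'd's inequality states that
\[
\sum_x\Tr(M_x-mI)_+\le\Tr\Bigl(\sum_xM_x-mI\Bigr)_+ .
\]
To see it, note that the block matrix $(M_x^{1/2}M_{x'}^{1/2})_{x,x'}$ has the same
nonzero eigenvalues as $\sum_xM_x$, and that deleting its off-diagonal blocks does
not increase $\Tr(\,\cdot-mI)_+$. We apply the inequality to each fiber of $f$ on
each eigenspace of $\rho_E$. This gives
$\Tr(\rho_{XE}-\lambda I_X\otimes\rho_E)_+\le\varepsilon$.

By commutativity, the operator
$\tau_0=\rho_{XE}-(\rho_{XE}-\lambda I_X\otimes\rho_E)_+$ satisfies
$0\le\tau_0\le\lambda I_X\otimes\rho_E$. Remark \ref{rem:normal} turns it into a
state below $\lambda I_X\otimes\rho_E$ whose distance from $\rho_{XE}$ is at most
$\Tr(\rho_{XE}-\tau_0)_+\le\varepsilon$. This proves (a).

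(b) Put $\theta=\sqrt{2a_n/(nV)}$. For small $\kappa_0$ and large $n$, we have
$\theta\le1$. Let
\[
m_n=-nD_{1+\theta}(\rho_{XE}\|I\otimes\rho_E)-\frac{1+\theta}{\theta}a_n,\qquad
|{\cal S}_n|=\max\{1,\lfloor e^{m_n}\rfloor\}.
\]
Since $m_n\le nH$, we have $|{\cal S}_n|\le|{\cal X}|^n$. By
Eq.~(\ref{eq:dupuis}), some $f_n$ has security at most $\varepsilon_n$; this is
trivial when $|{\cal S}_n|=1$. The ideal key state is then an admissible smoothing
of $\rho_{S_nE^n}$. No normalized state has min-entropy above $\log|{\cal S}_n|$, so
the stated equality follows. By Eq.~(\ref{eq:sandwiched-expansion}),
\begin{align*}
\log|{\cal S}_n|&\ge nH-\sqrt{2nVa_n}-O(a_n)-\log2\\
&\ge nH-(\sqrt V+\eta/2)\sqrt{2na_n},
\end{align*}
where the implied constant depends only on the source, and the second line holds
for small $\kappa_0$ and large $n$.

It remains to show that
\[
\bar H_{\min}^{\varepsilon_n}(X^n|E^n)\le nH-(\sqrt W-\eta/2)\sqrt{2na_n}.
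\]
For moderate $a_n$, this follows from Eq.~(\ref{eq:moderate}). For $a_n=\kappa n$,
let $x=(\sqrt W-\eta/2)\sqrt{2\kappa}$, and use the optimized setting with
$\beta=\infty$. If $\kappa_0$ is small, then $-H+x<r_*$, and
Eq.~(\ref{eq:quadratic}) gives $\mathsf{E}(-H+x)<\kappa$. By Theorem
\ref{thm:exponent}, $\delta_n(n(-H+x))>\varepsilon_n$ for large $n$, which proves the
required inequality.
\end{IEEEproof}

\subsection{Comparison of the Bounds}

Let $H_{\alpha,z}(X|E)=-\inf_{\sigma_E}D_{\alpha,z}(\rho_{XE}\|I\otimes\sigma_E)$. At
key rate $R$, the exponent of Eq.~(\ref{eq:dupuis}) is
\[
\mathsf{E}_{\mathrm{exp}}(R)=\sup_{0<\theta\le1}\frac{\theta}{1+\theta}
\bigl(H_{1+\theta,1+\theta}(X|E)-R\bigr).
\]
Let $\Delta_{\beta,n}(R)$ be the right side of Eq.~(\ref{eq:lhl}) for
$\rho_{XE}^{\otimes n}$, with $|{\cal S}|$ replaced by $e^{nR}$. It is the best that
the leftover hash lemma can give by smoothing over states in trace distance. The
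classical versions of these two bounds are analyzed in \cite{hayashi16}.

\begin{theorem}
\label{thm:compare}
For every source, every $R\ge0$, and $\beta\in\{2,\infty\}$, the limit
$\mathsf{E}_\beta(R)=\lim_n-\frac1n\log\Delta_{\beta,n}(R)$ exists, and
\begin{align*}
\mathsf{E}_\infty(R)&=\sup_{\theta>0}\frac{\theta}{1+2\theta}
\bigl(H_{1+\theta,\frac12+\theta}(X|E)-R\bigr),\\
\mathsf{E}_2(R)&=\sup_{0<\theta<1}\frac{\theta}{1+\theta}
\bigl(H_{1+\theta,\frac{1+3\theta}{2}}(X|E)-R\bigr).
\end{align*}
If the source is not commuting, then both are strictly smaller than
$\mathsf{E}_{\mathrm{exp}}(R)$ for all $R<H$ sufficiently close to $H$.
\end{theorem}

\begin{IEEEproof}
In the optimized setting, put
\[
y_\theta=\frac{-\theta R-\phi(\theta)}{1+(2-\gamma)\theta},\qquad
r_\theta=-R-2y_\theta,\qquad y_*=\sup_{\theta\in\Theta}y_\theta .
\]
The number $y_*$ is the claimed exponent. It is finite because
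$\phi(\theta)\ge-\theta H$. Substitution gives
$(\theta r_\theta-\phi(\theta))/(1-\gamma\theta)=y_\theta$. Hence, by
Eq.~(\ref{eq:direct}), smoothing to the level $nr_\theta$ makes both terms in
Eq.~(\ref{eq:lhl}) at most $e^{-ny_\theta+o(n)}$. So the exponent is at least $y_*$.

Conversely, $-R-2y_*\le r_\theta$ for every $\theta$, and thus
$\mathsf{E}(-R-2y_*)\le y_*<\infty$. In particular $-R-2y_*\le r_*$. Take $y>y_*$
and $r=-R-2y$, so that $r<r_*$ and $\mathsf{E}(r)\le y_*$. If
$D_\beta(\tau\|I\otimes\sigma_{E^n})\le nr$, then the first term in
Eq.~(\ref{eq:lhl}) is at least $2\delta_n(nr)\ge e^{-ny_*-o(n)}$ by Theorem
\ref{thm:exponent}. Otherwise the second term is at least $\frac12e^{-ny}$. Letting
$y\downarrow y_*$ proves the formulas.

For a noncommuting source, the argument for Eq.~(\ref{eq:quadratic}) shows that
$y_*=(1+o(1))(H-R)^2/(2W)$ as $R\uparrow H$. On the other hand,
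Eq.~(\ref{eq:sandwiched-expansion}) with $\sigma_E=\rho_E$ and $\theta=(H-R)/V$ gives
$\mathsf{E}_{\mathrm{exp}}(R)\ge(1-o(1))(H-R)^2/(2V)$. The last claim follows from
$W>V$.
\end{IEEEproof}

Thus, for these sources and rates, no choice of the smoothing state in
Eq.~(\ref{eq:lhl}) recovers the exponent that \cite{rt} obtains with non-positive
operators.

\section{Explicit Calculation}
\label{sec:example}

We consider a uniform bit $X$, for which Eve holds the pure state
\[
\ket{\xi_x}=\sqrt{1-q}\,\ket0+(-1)^x\sqrt q\,\ket1,\qquad0<q<\tfrac12 .
\]
Here $\rho_E=\mathrm{diag}(1-q,q)$. Let $h_a(q)$ be the R\'enyi entropy of order $a$
of the distribution $(1-q,q)$. The definitions give
\[
H=\log2-h_1(q),\qquad V=q(1-q)\log^2\frac{1-q}{q},\qquad J=4V,\qquad W=2V .
\]
For the parameters in Section \ref{sec:pa}, the optimal reference may be taken
diagonal, by the phase flip symmetry and the convexity recalled in Appendix
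\ref{app:iid}. With $b=\theta/z$ and $\sigma_E=\mathrm{diag}(s_0,s_1)$, the trace in
$D_{1+\theta,z}$ is $2^{-\theta}((1-q)s_0^{-b}+qs_1^{-b})^z$. Minimizing it gives
\[
H_{1+\theta,z}(X|E)=\log2-h_{z/(z+\theta)}(q).
\]
The three exponents $\mathsf{E}_{\mathrm{exp}}$, $\mathsf{E}_2$ and
$\mathsf{E}_\infty$ therefore involve the binary R\'enyi entropies of orders
\[
\frac{1+\theta}{1+2\theta},\qquad\frac{1+3\theta}{1+5\theta},\qquad
\frac{1+2\theta}{1+4\theta},
\]
respectively. For this source, an elementary argument also covers fixed
$\varepsilon$.

\begin{proposition}
\label{prop:fixed}
For the above source and every fixed $0<\varepsilon<1$,
\[
H_{\min}^\varepsilon(X^n|E^n)\le nH+\sqrt{nV}\,\Phi^{-1}(\varepsilon^2)+o(\sqrt n).
\]
\end{proposition}

\begin{IEEEproof}
Take $y'>y>\Phi^{-1}(\varepsilon^2)$. Let $\Pi$ project onto the basis strings of
$E^n$ with Hamming weight at least $nq-y\sqrt{nq(1-q)}$. For $x\in\{0,1\}^n$, let
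$\xi_x$ be Eve's product vector. The number $p=\bra{\xi_x}\Pi\ket{\xi_x}$ does not
depend on $x$, and it tends to $\Phi(y)$ by the central limit theorem. Write
$\xi_x=\sqrt p\,u_x+\sqrt{1-p}\,u'_x$, with unit vectors $u_x$ and $u'_x$ in the
ranges of $\Pi$ and $I-\Pi$. Then
\[
\sum_x\proj{u_x}=\frac{2^n}{p}\,\Pi\rho_E^{\otimes n}\Pi\le\frac1p\,e^{nH+y\sqrt{nV}}I .
\]
Suppose that a state $\tau$ satisfies
$\tau\le e^{-nH-y'\sqrt{nV}}I\otimes\sigma_{E^n}$ for some state $\sigma_{E^n}$. The
last display gives $\sum_x\bra{x,u_x}\tau\ket{x,u_x}=o(1)$, uniformly in $\tau$.

The operator $\proj{\xi_x}-\proj{u'_x}$ has the eigenvalue $\sqrt p$. It has a
corresponding unit eigenvector $m_x=a\,u_x+a'u'_x$, where $a$ and $a'$ do not depend
on $x$. For the projection $M=\sum_x\proj{x,m_x}$, we have
$\Tr M\rho_{XE}^{\otimes n}=|a'|^2+\sqrt p$. The triangle inequality for the vectors
$(\tau^{1/2}\ket{x,m_x})_x$ gives $\Tr M\tau\le(|a'|+o(1))^2$. Therefore
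$d(\rho_{XE}^{\otimes n},\tau)\ge\sqrt{\Phi(y)}-o(1)>\varepsilon$ for large $n$. Now
let $y'\downarrow\Phi^{-1}(\varepsilon^2)$.
\end{IEEEproof}

Together with Eq.~(\ref{eq:gauss}), this shows that the source violates
Eq.~(\ref{eq:mono}) by at least a positive multiple of $\sqrt n$, for every fixed
$0<\varepsilon<1$ and large $n$. The violation remains if the parameter on the right
side is raised to any fixed $\varepsilon'<\sqrt\varepsilon$.

\section{Conclusions}

For finite-dimensional i.i.d.\ states, we have shown that the exponent of smoothing
the min-entropy in trace distance is given by the $\alpha$-$z$ R\'enyi divergence
with $z=\alpha-\frac12$. In the moderate regime, the dispersion exceeds the
information variance by a quarter of a quantum Fisher information. The same Fisher
information decides the monotonicity relative to Eve's marginal: it holds at all
block lengths and smoothing parameters exactly when this term vanishes.

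Theorem \ref{thm:oneshot} loses factors polynomial in $n$. For this reason, our
expansions for general states do not cover constant or polynomially small
$\varepsilon$. Corollary \ref{cor:linear} has no such loss, and it may also be
useful for sources with memory and in infinite dimension.

\appendix

\subsection{Proof of Lemma \ref{lem:linear}}
\label{app:linear}

(a) Let $\Delta=(\tau-\rho)_+$, $\Delta'=(\rho-\tau)_+$, and
$M=\rho+\Delta=\tau+\Delta'$. Whenever $0\le Y_1,Y_2\le M$, the operator
$Y_1^{1/2}M^{-1}Y_2^{1/2}$ is a product of two contractions. Hence
$B=\tau M^{-1}\rho^{1/2}$ satisfies $BB^\dagger\le\tau$. Furthermore,
\[
\rho-B\rho^{1/2}=(M-\tau)M^{-1}\rho=\Delta'M^{-1}(M-\Delta)=\Delta'-\Delta'M^{-1}\Delta .
\]
Since $\Delta'^{1/2}M^{-1}\Delta^{1/2}$ is a contraction, H\"older's inequality gives
\[
\|\rho-B\rho^{1/2}\|_1\le\Tr\Delta'+\sqrt{\Tr\Delta'\,\Tr\Delta}
\le\tfrac32(\Tr\Delta+\Tr\Delta')=3d(\rho,\tau).
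\]

(b) Let $Y=\rho-B\rho^{1/2}$ have the polar decomposition $Y=U|Y|$. Put
$M=\rho+|Y|$ and
\[
\tau_0=B\rho^{1/2}M^{-1}\rho^{1/2}B^\dagger .
\]
Since $\rho\le M$, we have $0\le\tau_0\le BB^\dagger$. With $Z=(I+U)|Y|$, we can write
$B\rho^{1/2}=M-Z$. As $Z$ vanishes on the kernel of $M$, this gives
\[
\tau_0=M-Z-Z^\dagger+ZM^{-1}Z^\dagger .
\]
Let $N=|Y|-|Y|M^{-1}|Y|$. From $|Y|\le M$ we get $0\le N\le|Y|$. Substituting
$ZM^{-1}Z^\dagger=(I+U)(|Y|-N)(I+U)^\dagger$ and expanding, we obtain
\[
\tau_0-\rho=U|Y|U^\dagger-(I+U)N(I+U)^\dagger .
\]
Thus $\|\tau_0-\rho\|_1\le5\|Y\|_1$ and $\Tr\tau_0\le1+\|Y\|_1$. The sub-normalized
state $\tau=\tau_0/\max\{1,\Tr\tau_0\}$ satisfies $\tau\le\tau_0$ and
$\|\tau-\tau_0\|_1\le\|Y\|_1$. Hence $d(\rho,\tau)\le3\|Y\|_1$. \qed

\subsection{Proof of Lemma \ref{lem:mgf}}
\label{app:mgf}

Let $m=2z(\theta)\ge1$ and $Y=\sigma^{-\theta/m}\rho^{(1+\theta)/m}$. Then
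$e^{\phi(\theta|\rho,\sigma)}=\|Y\|_m^m$, while
\[
e^{\Lambda(\theta)}=\sum_{a,j}\sum_{i\in{\cal I}_{aj}}p_j^{1+\theta}s_a^{-\theta}\mu_i^m
=\sum_{a,j}\|Q_aYP_j\|_m^m .
\]
Each term in the last sum is at most $\|Y\|_m^m$, so
$e^{\Lambda(\theta)}\le v\|Y\|_m^m$. Since $Y=\sum_{a,j}Q_aYP_j$, the triangle
inequality and the convexity of $t\mapsto t^m$ give
$\|Y\|_m^m\le v^{m-1}e^{\Lambda(\theta)}$. \qed

\subsection{Proof of Lemma \ref{lem:taylor}}
\label{app:taylor}

Regard $\theta\in\mathbb{R}$ and $z>0$ as independent variables. The operator
\[
Y(\theta,z)=\rho^{\frac{1+\theta}{2z}}\sigma^{-\frac\theta z}\rho^{\frac{1+\theta}{2z}},
\]
restricted to $\supp\rho$, is positive definite and smooth in $(\theta,z,\sigma)$.
Hence $\Psi(\theta,z)=\log\Tr Y(\theta,z)^z$ is smooth in the same variables. Let
$L=\log\rho-\log\sigma$. At $\theta=0$ we have $Y=\rho^{1/z}$ and
$\partial_\theta Y=z^{-1}\rho^{1/(2z)}L\rho^{1/(2z)}$. It follows that $\Psi(0,z)=0$
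and $\partial_\theta\Psi(0,z)=\Tr\rho L=D$ for every $z$. Therefore
$\phi(\theta|\rho,\sigma)=\Psi(\theta,z(\theta))$ has first derivative $D$ and second
derivative $\partial_\theta^2\Psi(0,\frac12)$ at zero.

Write $Y(\theta,\frac12)=\rho^2+\theta Y_1+\theta^2Y_2+O(\theta^3)$. In the eigenbasis
of $\rho$, for $\lambda_k,\lambda_l>0$,
\[
(Y_1)_{kl}=2\lambda_k\lambda_lL_{kl},\qquad(Y_2)_{kk}=2\lambda_k^2(L^2)_{kk}.
\]
Here $L^2$ is computed on the whole space. Write the square root of
$Y(\theta,\frac12)$ as $\rho+\theta R_1+\theta^2R_2+O(\theta^3)$. Comparing
coefficients gives $\rho R_1+R_1\rho=Y_1$ and $\rho R_2+R_2\rho=Y_2-R_1^2$. Thus
$(R_1)_{kl}=2\lambda_k\lambda_lL_{kl}/(\lambda_k+\lambda_l)$, and
\[
\Tr R_2=\sum_{k:\lambda_k>0}\frac{(Y_2-R_1^2)_{kk}}{2\lambda_k}
=\Tr\rho L^2-\sum_{k,l}\frac{\lambda_k\lambda_l}{\lambda_k+\lambda_l}|L_{kl}|^2 ,
\]
where we symmetrized in $k$ and $l$. Here and below, double sums run over
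$\lambda_k+\lambda_l>0$. Since
$\Tr\rho L^2=\sum_{k,l}\frac12(\lambda_k+\lambda_l)|L_{kl}|^2$, we get
\[
\partial_\theta^2\Psi(0,\tfrac12)=2\Tr R_2-D^2
=V+\sum_{k,l}\frac{(\lambda_k-\lambda_l)^2}{2(\lambda_k+\lambda_l)}|L_{kl}|^2 .
\]
For $k\ne l$ we have $L_{kl}=-\bra k\log\sigma\ket l$, so the last sum is $J/4$.

The sum vanishes exactly when $\log\sigma$ commutes with $\rho$. Finally,
$V=\sum_{k,l}\frac12(\lambda_k+\lambda_l)|(L-DI)_{kl}|^2$ dominates it term by term,
which gives $W\le2V$. \qed

\subsection{Proof of Lemma \ref{lem:iid}}
\label{app:iid}

\emph{Fixed reference.} Take $\sigma_n=\sigma^{\otimes n}$. An $n$th tensor power has
polynomially many distinct eigenvalues, which gives (a). Part (b) follows from
Lemma \ref{lem:mgf} and additivity. The function $\phi$ is convex as a limit of the
convex functions $\Lambda_n/n$. Since $\phi(0)=0$, the ratio $\phi(\theta)/\theta$ is
non-decreasing. Lemma \ref{lem:taylor} gives the smoothness and the expansion.
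Finally,
\[
\frac{\phi(\theta)}{\theta}=\frac{2z}{\theta}\log
\bigl\|\sigma^{-\frac{\theta}{2z}}\rho^{\frac{1+\theta}{2z}}\bigr\|_{2z},\qquad z=z(\theta).
\]
As $\theta\uparrow\beta-1$, we have $z\to\beta$, $\theta/(2z)\to c$, and
$(1+\theta)/(2z)\to\frac12$. So the ratio tends to $D_\beta(\rho\|\sigma)$.

\emph{Optimized reference.} We follow the method of Hayashi and Tomamichel
\cite{ht}; optimality conditions are used to prove additivity for $\alpha$-$z$
divergences in \cite{rubboli}. By \cite[Lemma 1]{ht}, there are states $\omega_n>0$ on
$E^n$ with the following properties. The number of distinct eigenvalues of
$\omega_n$ is at most $(n+1)^{\dim E-1}$. Every permutation invariant state on $E^n$
is bounded above by $g_n\omega_n$, where $g_n=(n+1)^{(\dim E)^2-1}$. We take
$\sigma_n=I\otimes\omega_n$.

\emph{Part (a).} The bound on $v_n$ and the upper bound on $\delta_n$ are immediate.
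Suppose that $D_\beta(\tau\|I\otimes\sigma_{E^n})\le r$. Average $\tau$ and
$\sigma_{E^n}$ over the permutations of the $n$ systems. This preserves the
constraint, and it does not increase the distance to $\rho^{\otimes n}$. The average
$\bar\tau$ of $\tau$ then satisfies $D_\beta(\bar\tau\|\sigma_n)\le r+\log g_n$, which
proves the lower bound.

\emph{Part (b).} The case $\theta=0$ follows from Lemma \ref{lem:mgf}. Fix
$0<\theta<\beta-1$, and put $z=z(\theta)$, $a=(1+\theta)/(2z)$, and $b=\theta/z<1$. For
$\omega>0$ on $E$, let
\[
{\cal Q}(\omega)=\Tr\bigl(\rho^a(I\otimes\omega^{-b})\rho^a\bigr)^z
=e^{\phi(\theta|\rho,I\otimes\omega)} .
\]
Zhang \cite{zhang} proved that the trace in $D_{\alpha,z}$ is jointly convex when
$\alpha>1$ and $\max\{\alpha/2,\alpha-1\}\le z\le\alpha$. Our parameters satisfy
$\alpha-\frac12\le z\le\alpha$, so ${\cal Q}$ is convex. Since $\rho_E>0$, we have
$\Tr_A\rho^{2a}>0$. Hence ${\cal Q}(\omega)\to\infty$ when a state $\omega$ approaches
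a singular state. The sublevel sets of ${\cal Q}$ among positive definite states are
therefore compact, and there is a minimizer $\omega_\theta>0$.

Use $Y=\omega^{-b}$ as a coordinate on the positive definite cone. The differentials
of ${\cal Q}$ and of $\Tr\omega$ are $z\Tr[\Xi\,dY]$ and
$-b^{-1}\Tr[\omega^{1+b}dY]$, where
\[
\Xi=\Tr_A\Bigl[\rho^a\bigl(\rho^a(I\otimes\omega^{-b})\rho^a\bigr)^{z-1}\rho^a\Bigr].
\]
So a state $\omega>0$ is a critical point of ${\cal Q}$ among states exactly when
$\Xi$ is proportional to $\omega^{1+b}$. This condition passes from
$(\rho,\omega_\theta)$ to $(\rho^{\otimes n},\omega_\theta^{\otimes n})$. By convexity,
$\omega_\theta^{\otimes n}$ is a minimizer for $\rho^{\otimes n}$, and thus
$\phi(\theta|\rho^{\otimes n},\sigma_n)\ge n\phi(\theta)$.

In the other direction, $\omega_\theta^{\otimes n}\le g_n\omega_n$ and the operator
monotonicity of $t\mapsto-t^{-b}$ give
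$\omega_n^{-b}\le g_n^b(\omega_\theta^{\otimes n})^{-b}$. Hence
$\phi(\theta|\rho^{\otimes n},\sigma_n)\le n\phi(\theta)+\theta\log g_n$. Lemma
\ref{lem:mgf} now proves (b).

\emph{Part (c).} Convexity follows from (b). At an interior point $\theta$, the
convex function $\phi$ is touched from above by the smooth function
$\phi(\cdot|\rho,I\otimes\omega_\theta)$, so it is differentiable there.

For the expansion, recall that $D(\rho\|I\otimes\omega)=D+D(\rho_E\|\omega)$. The
fixed reference case gives
\[
\theta D+\theta D(\rho_E\|\omega_\theta)\le\phi(\theta)
\le\phi(\theta|\rho,I\otimes\rho_E)=\theta D+\tfrac12\theta^2W+o(\theta^2).
\]
Hence $\omega_\theta\to\rho_E$ as $\theta\downarrow0$. By Taylor's theorem and the
joint smoothness in Lemma \ref{lem:taylor},
\[
\phi(\theta)=\theta D+\theta D(\rho_E\|\omega_\theta)+\tfrac12\theta^2(W+o(1))
\ge\theta D+\tfrac12\theta^2W+o(\theta^2).
\]
This proves the expansion, and with it the differentiability at zero. A convex
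function that is differentiable on an interval is continuously differentiable
there.

Finally, the non-decreasing ratio $\phi(\theta)/\theta$ has a limit $m$ as
$\theta\uparrow\beta-1$, and $m\le r_*$ by the fixed reference case. The sets of
states
\[
\{\omega>0:\phi(\theta|\rho,I\otimes\omega)\le\theta m\},\qquad0<\theta<\beta-1,
\]
are nonempty, compact, and decreasing in $\theta$. A common point $\omega$ satisfies
$D_\beta(\rho\|I\otimes\omega)\le m$. Hence $m=r_*$. \qed

\subsection{Proof of Lemma \ref{lem:tilt}}
\label{app:tilt}

Let $\tilde\nu_n$ be the probability measure proportional to
$e^{b_nu_0y}d\nu_n(y)$, and let $0<\eta<g'(u_0)-t$. For small $s>0$, Markov's
inequality gives
\[
\limsup_{n\to\infty}b_n^{-1}\log\tilde\nu_n\{\pm(y-g'(u_0))\ge\eta\}
\le g(u_0\pm s)-g(u_0)\mp sg'(u_0)-s\eta .
\]
The right side is negative for small $s$. So the interval $|y-g'(u_0)|<\eta$, which
lies in $(t,\infty)$, has $\tilde\nu_n$-probability tending to one. Changing the
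measure back on this interval, we get
\[
\nu_n((t,\infty))\ge(1-o(1))\exp\bigl\{b_n\bigl(g(u_0)-u_0g'(u_0)-u_0\eta+o(1)\bigr)\bigr\}.
\]
Letting $\eta\downarrow0$ completes the proof. \qed

\end{document}
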